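# Surprise in Elections: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who forecasts an election from her social circle may get the winner wrong. Dey, Kothari and Nath modelled this with a random graph. They found a threshold for surprise with two candidates, and stated an ordering of plurality, Borda and veto with three. We give short proofs that rest on the signs of a few expectations.

The two-candidate theorem follows in full, with error $e^{-cn}$ in place of $e^{-c\sqrt n}$ for $n$ voters. For three candidates we assume, as the original proof does, uniform preferences, monotone estimation error, and a winner named in advance. The ordering then holds up to an $o(1)$ error outside an explicit set of parameters, and is false on that set. The set avoids the case computed in the original proof, where a voter treats all classes other than her own alike. In that case, if she overweights her own class, the ordering is strict for all large $n$.

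## 1 Introduction

People tend to know others who vote as they do, so their neighborhoods are biased samples of the electorate. Dey, Kothari and Nath (2018), henceforth DKN, studied when this bias leads a voter to expect the wrong winner. Their Theorem 2 gives a threshold for two candidates. Their Theorem 4 compares three voting rules for three candidates, using means, variances and the Berry–Esseen theorem. This suggests a question:

> *How much computation is needed to decide which rule surprises a voter least?*

Very little is needed, but the comparison can be understood in two ways.

**Example 1 (Limitation of a normal approximation).** Suppose that preferences are uniform and a voter overweights only the people who share her ranking. Under both plurality and Borda, the chance that she sees her favorite trailing is exponentially small. An approximation with additive error $O(n^{-1/2})$ shows that the two chances are close, but cannot say which is smaller.

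The argument of DKN carries such an error, and their inequalities are asserted to hold "w.h.p." We therefore treat both the *asymptotic* comparison, which allows an $o(1)$ error, and the *exact* comparison for large $n$.

### 1.1 Our Approach and Results

The lead that a voter perceives for one candidate over another is a sum of independent terms. With two candidates, the sign of their mean decides her forecast. This gives the threshold theorem (Theorem 1).

With three candidates we keep the assumptions of DKN: uniform preferences and monotone estimation error. As in their proof, the winner is named in advance. Pairing each ballot with the one that exchanges the two candidates makes the sign of every mean visible. This settles the asymptotic comparison (Theorem 2) without a single variance.

It also shows that DKN's Theorem 4 is false in its stated generality, so no proof of that statement can exist. Theorem 2 proves it for exactly those parameters for which it is true. These include the *two-level* case, in which a voter has one connection probability and one estimate for all other classes. That is the only case DKN compute.

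In the two-level case with the voter's own class overweighted, one further inequality gives the exact comparison (Theorem 3). The counterexamples in §5 explain these restrictions. No proof depends on them.

## 2 Related Work

The model, the orderings, and the expression of a perceived lead as an independent sum are due to DKN. Their formulas already group the six classes in pairs. Theorem numbers attributed to them refer to the arXiv version. Massand and Nath (2018) add media influence to the two-candidate model and, like DKN, use Hoeffding's inequality. We know of no other proof of the three-candidate comparison.

Our tools are not new. Lemma 1(a, b) is the theorem of Cramér (1938) and Chernoff (1952), and we include its textbook proof (see Dembo and Zeitouni, 1998). Caragiannis, Procaccia and Shah (2013) exchange two candidates in a ballot to show that scoring rules recover a ranking under monotone noise. The closest method is that of Garg, Gelauff, Sakshuwong and Goel (2019). They compare scoring rules by the large deviation rates of pairwise errors, and use convexity of the moment generating function in the scores. Theorem 3 applies that approach to the network model.

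## 3 Model

There are $n$ voters. Each ranking of the candidates is a *class*, and each voter independently belongs to class $k$ with probability $\epsilon_k>0$. Given the classes, voters in classes $j$ and $k$ are neighbors with probability $p_{jk}$, independently over pairs. A voter in class $j$ believes this probability to be $\hat p_{jk}$. All these numbers lie in $(0,1]$ and do not depend on $n$. DKN also ask that $p_{jk}$ and $\hat p_{jk}$ decrease with the Kendall-Tau (KT) distance between the rankings. Our proofs do not need this.

Fix a voter $v$ and condition throughout on her class $j$. Write $p_k=p_{jk}$, $\hat p_k=\hat p_{jk}$ and $\lambda_k=p_k/\hat p_k$.

**Voters' winner perception model.** Voter $v$ counts her own ballot once, and the ballot of each neighbor in class $k$ with weight $1/\hat p_k$. Fix a scoring rule, and let $g_k$ be the score of candidate $a$ minus that of candidate $b$ on ballot $k$. The lead of $a$ over $b$ that $v$ perceives is

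$$
g_j+\sum_{u\ne v}X_u. \tag{1}
$$

Here the $X_u$ are independent copies of a variable $X$ that equals $g_k/\hat p_k$ with probability $\epsilon_kp_k$ for each class $k$, and is $0$ otherwise. This variable takes both signs, and

$$
\mathbb EX=\sum_k\epsilon_k\lambda_kg_k. \tag{2}
$$

We say that $b$ *beats* $a$ if (1) is negative, with ties settled by any fixed order. Voter $v$ is *surprised* if her perceived winner $w_P$ differs from the true winner $w_T$.

**Metric to compare voting rules.** The *most probable false beating factor* of a rule $r$, for the winner $w$, is

$$
\mathtt{MPFB}^r(w)=\max_{b\ne w}\Pr(b\text{ beats }w).
$$

This is the quantity in DKN's proof, which names the winner in advance and then treats the other voters as independent. One can instead condition these probabilities on $w_T=w$ under $r$. We call the result the *conditional factor*, and treat it in Corollary 1 and §5.

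## 4 Theoretical Results

We use one standard fact about independent sums.

**Lemma 1.** *Let $X$ take finitely many values, of both signs, and let $S_n$ be a sum of $n$ independent copies. Put $\varphi(t)=\mathbb Ee^{-tX}$ and $\rho=\min_t\varphi(t)$, and fix $C\in\mathbb R$.*

*(a) If $\mathbb EX>0$, the minimum is attained at some $t_*>0$, we have $\rho<1$, and $\Pr(S_n\le C)=O(\rho^n)$.*

*(b) If $\mathbb EX>0$, then $\Pr(S_n\le C)^{1/n}\to\rho$.*

*(c) If $\mathbb EX=0$, then $\Pr(S_n\le C)\to1/2$.*

*Proof.* The function $\varphi$ is strictly convex and tends to infinity in both directions. If $\mathbb EX>0$, then $\varphi(0)=1$ and $\varphi'(0)<0$, so $t_*>0$ and $\rho<1$. Markov's inequality gives $\Pr(S_n\le C)\le e^{t_*C}\rho^n$, proving (a).

For (b), fix $t>t_*$ and let $Q$ reweight the law of each summand by $e^{-tX}/\varphi(t)$. The new mean is $-\eta$, where $\eta=\varphi'(t)/\varphi(t)>0$. By the law of large numbers, the event $A=\{-2\eta n\le S_n\le C\}$ has $Q(A)\to1$. Also

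$$
\Pr(S_n\le C)\ge\varphi(t)^n\,\mathbb E_Q[e^{tS_n}\mathbf 1_A]\ge\rho^ne^{-2t\eta n}Q(A).
$$

Take $n$-th roots, let $n\to\infty$, and then let $t\downarrow t_*$, so that $\eta\to0$. With (a), this proves (b). Part (c) follows from the central limit theorem. ∎

Since $C$ is arbitrary, the lemma applies to (1) whatever $v$'s own ballot and the tie-breaking order are.

We begin with two candidates under plurality. Class 1 prefers $a_1$ and has probability $\frac12+\epsilon$. Class 2 prefers $a_2$ and has probability $\frac12-\epsilon$, where $0<\epsilon<\frac12$.

**Theorem 1 (Two candidates).** *Let $v$ belong to either class $j\in\{1,2\}$, and put*

$$
\tau=\frac{p_{j1}}{p_{j2}}\cdot\frac{1/2+\epsilon}{1/2-\epsilon}.
$$

*There is $c>0$ such that the following hold for all large $n$.*

- *If $\hat p_{j1}/\hat p_{j2}>\tau$, then $\Pr(w_P=a_2\mid w_T=a_1)\ge1-e^{-cn}$, and the probability of surprise tends to $1$.*
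- *If $\hat p_{j1}/\hat p_{j2}<\tau$, then $\Pr(w_P=a_2\mid w_T=a_1)\le e^{-cn}$, and the probability of surprise tends to $0$.*

*Proof.* The true lead of $a_1$ has summands of mean $2\epsilon>0$. The perceived lead has summands of mean $(\frac12+\epsilon)\lambda_1-(\frac12-\epsilon)\lambda_2$, which is negative in the first case and positive in the second. Apply Lemma 1(a) to each summand or its negative. Outside an event $B$ of exponentially small probability, both leads have the signs of these means. Then $w_T=a_1$, while $w_P=a_2$ in the first case and $w_P=a_1$ in the second. Finally, $\Pr(B\mid w_T=a_1)\le\Pr(B)/(1-\Pr(B))$ is also exponentially small. ∎

**Corollaries.** The choices $j=1,2$ give the four cases of DKN's Theorem 2, after taking reciprocals for $j=2$. Their bounds follow because $e^{-cn}\le e^{-K\sqrt n}$ for every fixed $K$ and all large $n$. The estimate for the true lead likewise gives their Theorem 1.

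### 4.1 Three Candidates

Plurality ($\mathtt{Plu}$), Borda ($\mathtt{Bor}$) and veto ($\mathtt{Vet}$) have score vectors $(1,0,0)$, $(2,1,0)$ and $(1,1,0)$. Let $v$ rank $x\succ y\succ z$, and name each class by its ballot. The classes $yxz$ and $xzy$ are at KT distance 1 from $xyz$, the classes $yzx$ and $zxy$ at distance 2, and $zyx$ at distance 3. We make the two assumptions of DKN.

**Assumption 1 (Uniform population).** Every class has probability $1/6$.

**Assumption 2 (Monotone estimation error).** We have $\lambda_k\ge\lambda_l$ whenever $k$ is strictly closer to $xyz$ than $l$ is.

In particular, the following numbers are nonnegative:

$$
\delta_1=\lambda_{xyz}-\lambda_{yxz},\qquad
\delta_2=\lambda_{xzy}-\lambda_{yzx},\qquad
\delta_3=\lambda_{zxy}-\lambda_{zyx}.
$$

The orderings in DKN's Theorem 4 are:

- **(i)** $\mathtt{MPFB}^{\mathtt{Plu}}(x)\le\mathtt{MPFB}^{\mathtt{Bor}}(x)\le\mathtt{MPFB}^{\mathtt{Vet}}(x)$;
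- **(ii)** $\mathtt{MPFB}^{\mathtt{Vet}}(y)\le\mathtt{MPFB}^{\mathtt{Bor}}(y)\le\mathtt{MPFB}^{\mathtt{Plu}}(y)$;
- **(iii)** $\mathtt{MPFB}^{\mathtt{Vet}}(z)\le\mathtt{MPFB}^{\mathtt{Bor}}(z)$ and $\mathtt{MPFB}^{\mathtt{Plu}}(z)\le\mathtt{MPFB}^{\mathtt{Bor}}(z)$.

We call the model *two-level* if $(p_k,\hat p_k)$ equals $(p,\hat p)$ for $v$'s class and $(q,\hat q)$ for the other five. DKN's calculation is of this kind, with $p_{12}$ and $\hat p_{12}$ standing for $q$ and $\hat q$.

**Theorem 2 (Asymptotic comparison).** *Under Assumptions 1 and 2, all of (i)–(iii) hold up to an additive $o(1)$, unless $\delta_1=\delta_2=0<\delta_3$. In that exceptional case (iii) still holds up to $o(1)$, but (i) and (ii) fail by $1/2-o(1)$.*

**Theorem 3 (Exact comparison).** *Under Assumption 1, in the two-level model with $p/\hat p>q/\hat q$, all inequalities in (i)–(iii) hold strictly for all large $n$.*

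**Discussion.** A two-level model has $\delta_3=0$, so it is never exceptional. Thus Theorem 2 alone covers everything that DKN's calculation addresses, and Theorem 3 removes the error term whenever $p/\hat p\neq q/\hat q$.

*Brief sketch of the proofs.* Each factor is determined by three pairwise comparisons. Theorem 2 needs only the signs of their means. For Theorem 3, the positive means all become equal after scaling, and the comparisons differ only in the amount of symmetric noise.

*Proof of Theorem 2.* When $v$ prefers $a$ to $b$, let $I(a,b)=\Pr(b\text{ beats }a)$. Under any rule,

$$
\begin{aligned}
\mathtt{MPFB}(x)&=\max\{I(x,y),\,I(x,z)\},\\
\mathtt{MPFB}(y)&=\max\{1-I(x,y),\,I(y,z)\},\\
\mathtt{MPFB}(z)&=1-\min\{I(x,z),\,I(y,z)\}.
\end{aligned}\tag{3}
$$

Pair each ballot placing $a$ above $b$ with the ballot that exchanges them. The two ballots have opposite gaps $g_k$. The table lists the pairs, and the gap of the first ballot in each.

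| $(a,b)$ | Pairs of ballots | $\mathtt{Plu}$ | $\mathtt{Bor}$ | $\mathtt{Vet}$ |
|---|---|---|---|---|
| $(x,y)$ | $xyz/yxz,\ \ xzy/yzx,\ \ zxy/zyx$ | $1,1,0$ | $1,2,1$ | $0,1,1$ |
| $(x,z)$ | $xyz/zyx,\ \ xzy/zxy,\ \ yxz/yzx$ | $1,1,0$ | $2,1,1$ | $1,0,1$ |
| $(y,z)$ | $xyz/xzy,\ \ yxz/zxy,\ \ yzx/zyx$ | $0,1,1$ | $1,2,1$ | $1,1,0$ |

In every pair $k/l$, ballot $k$ is strictly closer to $xyz$. So each pair contributes $g_k(\lambda_k-\lambda_l)/6\ge0$ to the mean (2). By Lemma 1, $I(a,b)$ tends to $0$ if the mean is positive and to $1/2$ otherwise.

If all $\lambda_k$ are equal, every factor tends to $1/2$ and we are done. Otherwise $\lambda_{xyz}>\lambda_{zyx}$, so $I(x,z)\to0$ under all three rules. Let $\ell^r\in\{0,\frac12\}$ be the limit of $I(x,y)$ under rule $r$. By (3),

$$
\mathtt{MPFB}^r(x)\to\ell^r,\qquad
\mathtt{MPFB}^r(y)\to1-\ell^r,\qquad
\mathtt{MPFB}^r(z)\to1.
$$

Hence (iii) holds in the limit, and (i) and (ii) each reduce to $\ell^{\mathtt{Plu}}\le\ell^{\mathtt{Bor}}\le\ell^{\mathtt{Vet}}$. By the first row of the table, the corresponding values of $6\,\mathbb EX$ are

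$$
\delta_1+\delta_2,\qquad\delta_1+2\delta_2+\delta_3,\qquad\delta_2+\delta_3.
$$

If the second vanishes, so does the third, whence $\ell^{\mathtt{Bor}}\le\ell^{\mathtt{Vet}}$. The inequality $\ell^{\mathtt{Plu}}\le\ell^{\mathtt{Bor}}$ fails exactly when the first vanishes and the second does not, that is, when $\delta_1=\delta_2=0<\delta_3$. ∎

No precision is lost relative to DKN. Quoting the Berry–Esseen estimate $\Pr(S_n\le C)=\frac12+O(n^{-1/2})$ in Lemma 1(c) turns each $o(1)$ in Theorem 2 into $O(n^{-1/2})$.

*Proof of Theorem 3.* Now only the pair containing $xyz$ contributes to the mean. If its gap is $0$, then $I(a,b)\to1/2$. Otherwise divide all gaps by it, and call the other two $\alpha$ and $\beta$. Then $\mathbb EX=(p/\hat p-q/\hat q)/6>0$ and

$$
\varphi(t)=1-\frac{p+5q}{6}+\frac p6e^{-t/\hat p}+\frac q6e^{t/\hat q}
+\frac q3\left(\cosh\frac{\alpha t}{\hat q}+\cosh\frac{\beta t}{\hat q}\right).
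$$

By the table, $(\alpha,\beta)$ is $(\frac12,\frac12)$, $(0,1)$ or $(1,2)$, up to order. Let $\rho_1,\rho_2,\rho_3$ be the respective minima of $\varphi$. For $s>0$, strict convexity and monotonicity of $\cosh$ give

$$
2\cosh(s/2)<1+\cosh s<\cosh s+\cosh2s.
$$

The minima are attained at positive $t$, so $0<\rho_1<\rho_2<\rho_3<1$. Write $[\rho]$ for a sequence whose $n$-th root tends to $\rho$. Lemma 1 gives:

| Rule | $I(x,y)$ | $I(x,z)$ | $I(y,z)$ |
|---|---|---|---|
| $\mathtt{Plu}$ | $[\rho_2]$ | $[\rho_2]$ | $\frac12+o(1)$ |
| $\mathtt{Bor}$ | $[\rho_3]$ | $[\rho_1]$ | $[\rho_3]$ |
| $\mathtt{Vet}$ | $\frac12+o(1)$ | $[\rho_2]$ | $[\rho_2]$ |

Substitute these values into (3).

**Case 1: the winner is $x$.** The factors of plurality, Borda and veto are $[\rho_2]$, $[\rho_3]$ and $\frac12+o(1)$.

**Case 2: the winner is $y$.** The factors of veto, Borda and plurality are $\frac12+o(1)$, $1-[\rho_3]$ and $1-[\rho_2]$.

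**Case 3: the winner is $z$.** The factors of veto and plurality are each $1-[\rho_2]$, and that of Borda is $1-[\rho_1]$.

Since $\rho_1<\rho_2<\rho_3<1$, these give (i), (ii) and (iii) strictly for all large $n$. ∎

**Corollary 1 (Conditioning on the winner).** *Under Assumptions 1 and 2, if $\delta_1+\delta_2>0$, the conditional factors satisfy (i)–(iii) up to an exponentially small additive error.*

*Proof.* By Lemma 1(c), the probability that the other voters leave two candidates within two points of each other tends to $0$. By symmetry, each candidate is therefore the true winner with probability tending to $1/3$. So exponentially small probabilities remain so after conditioning.

By the proof of Theorem 2 and Lemma 1(a), this applies to $I(x,z)$ under all three rules, and to $I(x,y)$ under plurality and Borda. The conditional factors of plurality and Borda are thus exponentially close to $0$ for $x$, and to $1$ for $y$. All three are exponentially close to $1$ for $z$. The claim follows because every factor lies in $[0,1]$. ∎

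## 5 Counterexamples

**Example 2 (The exceptional case occurs).** At KT distances $0,1,2,3$, take connection probabilities $(0.8,0.6,0.4,0.1)$ and estimates $(0.8,0.6,0.4,0.2)$. With a uniform population, all hypotheses of DKN hold and $\delta_1=\delta_2=0<\delta_3$. Hence

$$
\mathtt{MPFB}^{\mathtt{Plu}}(x)\to\tfrac12,\qquad\mathtt{MPFB}^{\mathtt{Bor}}(x)\to0,
$$

contrary to (i).

Conditioning does not rescue (i). Under plurality, consider the true leads of $x$ over $y$ and over $z$, and the perceived lead of $y$ over $x$. Their summands have mean zero. They are linearly independent, because only the third depends on adjacency to $v$ and the first two are not proportional. By the multivariate central limit theorem, all three leads are positive with probability bounded away from $0$. The conditional Borda factor still tends to $0$.

Now add a small $\theta>0$ to the two middle estimates, so that $\lambda_k$ decreases strictly with distance. At $\theta=0$, the value of $\rho$ is $1$ for $(x,y)$ under plurality, and is below $1$ for $(x,y)$ and $(x,z)$ under Borda. These minima are continuous in $\theta$. By Lemma 1(b), the exact form of (i) still fails for small $\theta$ and large $n$. So strict monotonicity cannot replace the two-level hypothesis of Theorem 3.

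**Example 3 (Corollary 1 needs its error term).** Take the two-level model with $p=\hat p=\hat q=1$ and $q=10^{-9}$, and let $n=6h+1$.

Under plurality, suppose the other voters include none in class $xyz$, $2h$ in class $xzy$, and $h$ in each remaining class. Suppose also that $v$'s only neighbors are two prescribed voters who rank $y$ first. Then $x$ wins but $y$ beats $x$. By Stirling's formula, this event has probability

$$
\frac{(6h)!}{(2h)!\,(h!)^4\,6^{6h}}\;q^2(1-q)^{6h-2}
=\bigl(2^{-1/3}(1-q)+o(1)\bigr)^n,
$$

which exceeds $0.793^n$ for large $n$.

Under Borda, let $T$ be the true lead of $x$ over $z$. Let $A$ count the other voters in class $xyz$, all of whom are neighbors of $v$, and let $B$ count her remaining neighbors. If $x$ wins, then $T\ge0$. If some candidate beats $x$, then $2B-A\ge0$. With $u=4/3$ and $K=1000$, Markov's inequality bounds the probability of both events by

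$$
\mathbb E\bigl[u^TK^{2B-A}\bigr]
=u^2\left(\frac{u^2/K+(2u+2u^{-1}+u^{-2})(1-q+qK^2)}{6}\right)^{n-1}
=O(0.79^n).
$$

Under each rule $x$ wins with probability tending to $1/3$. So for large $h$ the conditional plurality factor exceeds the conditional Borda factor, contrary to the exact form of (i).

## 6 Discussion

With the winner named in advance, the asymptotic comparison of the three rules comes down to which of three nonnegative combinations of $\delta_1,\delta_2,\delta_3$ vanish. The exact comparison in the biased two-level model comes down to one chain of inequalities for $\cosh$.

We claim no exact ordering when $p/\hat p=q/\hat q$, where all unconditional factors tend to $1/2$. We also leave the conditional factors unclassified when $\delta_1=\delta_2=0$. Example 3 shows that conditioning can reverse the order of the exponential rates, and it would be interesting to know for which parameters this happens.
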